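# The Price of Localization in Probabilistic Smoothing with Monotone Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic smoothing seeks a global maximizer by amplifying the objective with an increasing transform and averaging it against a kernel. Amplification makes gradient estimates noisy, and Jang et al. (2026) address this with general kernels, ratio-monotone transforms and a leave-one-out baseline. We determine how much these choices can achieve on separable Lipschitz objectives with gap $\gamma$, which coordinate search solves in $O(d/\gamma)$ evaluations. For each fixed regular kernel, the best small-step score method with monotone weights needs $(\Theta(\gamma^{-1}\log(1/\gamma)))^{d-O(1)}$ evaluations. This exceeds the cost of exhaustive grid search, and the exponential transform already attains it. Even with kernels tuned to the dimension and to each coordinate, localization forces a noise-to-signal ratio of $\gamma^{-(1-o(1))d}$. Without monotonicity, the cost becomes polynomial in $d$.

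## 1. Introduction

Gradient methods for a multimodal black-box objective stop at whichever local maximum they reach first. Smoothing removes some of these maxima, but it favors wide peaks over tall ones.

Xu (2024) corrects this bias by applying a power or exponential transform before Gaussian smoothing. With enough amplification, the smoothed gradient points toward the global maximizer. Jang et al. (2026) extend this localization property to symmetric unimodal product kernels and ratio-monotone transforms. Their method, ProMoT, reaches a squared gradient norm of $\varepsilon$ in about $d^2/\varepsilon^2$ iterations, and a leave-one-out baseline improves the constant. They attribute the instability of earlier methods to restrictive kernels and aggressive transforms.

This raises the question of whether some kernel, transform and baseline can localize the maximizer at a moderate cost in variance. We show that none can, even for a sum of one-dimensional functions.

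**Table 1.** Bounds for amplified smoothing. Our results concern separable objectives with gap $\gamma$.

| Result | Weights | Kernel | Quantity | Bound |
|---|---|---|---|---|
| Jang et al. | ratio-monotone | fixed | iterations to stationarity | $O(d^2/\varepsilon^2)$ |
| Theorem 4.5 | all monotone | fixed | evaluations to reach $x^*$ | $(\Theta(\gamma^{-1}\log\frac1\gamma))^{d-O(1)}$ |
| Corollary 4.7 | all monotone | freely tuned | noise-to-signal ratio | $\gamma^{-(1\pm o(1))d}$ |
| Theorem 4.8 | arbitrary | fixed | batch size | $d^{\Theta(\gamma^{-1/2}\log(1/\gamma))}$ |

The contributions are these.

- Traps of the unamplified smoothing persist under every monotone transform until exponentially many evaluations have been spent.
- For a fixed kernel, we find the worst-case cost up to a constant in the base of the exponential. The lower bound allows transforms and baselines chosen adaptively, with full knowledge of the objective.
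- The same leading exponent bounds the noise-to-signal ratio for all admissible product kernels, including heavy-tailed, anisotropic and dimension-dependent ones.
- Non-monotone weights avoid the exponential cost, and we find the order of the resulting polynomial exponent.

## 2. Related Work

**Amplified smoothing.** Xu (2025, 2026) adds schedules for the scale and the amplification. Yi et al. (2026) analyze exponential weighting through the convexity region of the smoothed objective. These papers prove convergence guarantees. Recent zeroth-order lower bounds, such as that of Xia and Yuan (2026), concern stationarity. The classical exponential bound for global optimization (Nemirovsky and Yudin, 1983) hides a small bump, which a separable function cannot do.

**Weighted sampling.** Importance weights degenerate in high dimension (Bengtsson et al., 2008), and Chatterjee and Diaconis (2018) identify the sample size for a given target. These are the closest lower bounds we know. They fix the weight function, whereas an optimizer may use any weight that gives the right direction.

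Monotone fitness shaping is standard in evolution strategies (Wierstra et al., 2014). Schönenberger and Beyer (2023) model the population size needed on the Rastrigin function. Hansen and Kern (2004) observe failure on a skewed variant, and Hansen et al. (2006) study when heavy tails help.

**Relation to this paper.** Our lower bounds range over all weights, and one also ranges over all kernels. We borrow an idea from decision theory: under diffuse independent noise, all monotone preferences rank gambles by their means (Tarsney, 2018; Pomatto et al., 2020). Here the other coordinates supply the noise. Because that noise is bounded, the ranking can fail in its tails, and we charge these failures to the variance of the estimator. We also use Khinchin's representation of unimodal laws. Theorem 4.8 draws on unbiased cumulant estimation, expansions of partition functions (Barvinok, 2015), and Chebyshev moment matching (Wu and Yang, 2019).

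## 3. Probabilistic Smoothing with Monotone Weights

Let $\mathcal S=[-1,1]^d$, let $f:\mathcal S\to\mathbb R$ have maximizer $x^*$, and put $f=-\infty$ off $\mathcal S$. A sample around $\mu$ is $X=\mu+Z$, where the $Z_i$ are independent with densities $p_i$. The smoothing scale is absorbed into $p_i$. Write
$$F=f(X),\qquad S_i=-\frac{p_i'(Z_i)}{p_i(Z_i)},\qquad \pi(\mu)=\mathbb P(X\in\mathcal S).$$
For a nondecreasing transform $g$ with $g(-\infty)=0$, the surrogate is $G(\mu)=\mathbb E\,g(F)$. It *localizes at radius $r$* if $\partial_iG(\mu)$ has the sign of $x_i^*-\mu_i$ whenever $\mu\in\mathcal S$ and $|x_i^*-\mu_i|>r$. We write $\mathrm{cube}(x^*;r)$ for the $\ell_\infty$ ball.

**Monotone weights.** A *monotone weight* is a bounded nondecreasing function $w:[-\infty,\infty)\to\mathbb R$. Boundedness is harmless, since only values on the range of $f$ matter. For any baseline $b$, the function $w=g-b$ is a monotone weight and $\partial_iG=\mathbb E[w(F)S_i]$.

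**Monotone score methods.** At step $t$, such a method draws a batch of independent samples around $\mu_t$ and makes the projected update
$$\mu_{t+1}=\Pi_{\mathcal S}\Big(\mu_t+\sum_{k=1}^{B_t}w_{t,k}S^{(t,k)}\Big).$$
The only requirement is that, given the past and the other samples in the batch, $w_{t,k}$ is a monotone weight evaluated at $f(X^{(t,k)})$. The step size is part of the weight. The batch size and the decision to stop may depend on the past.

This covers the ProMoT and ProMoT-loo updates under any amplification schedule. With a Gaussian kernel, it also covers softmax and rank-based updates of the mean.

**Costs.** Let $N$ be the expected number of samples that land in $\mathcal S$. Other samples are free, so our bounds do not arise from leaving the domain. The method has *noise budget* $v$ if, for every $i$,
$$\mathbb E\sum_t\Big[\Big(\sum_kw_{t,k}S_i^{(t,k)}\Big)^2+\sum_k\big(w_{t,k}S_i^{(t,k)}\big)^2\Big]\le v .$$
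For $g\le1$, the square-summable steps of Jang et al. give $v=O(d^{-2})$ over an infinite horizon, with or without their baseline.

### 3.1. A Motivating Example: One Hard Coordinate

Consider
$$f(x)=\phi(x_1)-\sum_{j\ge2}|x_j|,\qquad 
\phi(x)=\max\Big\{-\tfrac14,\ -\mathrm{dist}\big(x,[-\tfrac34,-\tfrac14]\big),\ \gamma-|x-\tfrac12|\Big\}.\tag{1}$$
The first coordinate has a wide plateau at height $0$ and a narrow peak at height $\gamma$. The other coordinates are concave.

The transform $e^{\theta y}$ prefers the peak once $\theta$ is of order $\gamma^{-1}\log(1/\gamma)$. Since it sees only the sum, it also concentrates its weight on samples whose other coordinates lie within about $1/\theta$ of zero. Such samples have probability about $\theta^{-(d-1)}$. One might hope that a saturating or adaptive transform avoids this side effect. Theorem 4.5 shows that it does not.

## 4. Complexity Analysis

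**Assumption 4.1 (Kernels).** Each $p_i$ is *admissible*: it is even, $C^1$, nonincreasing on $[0,\infty)$, and has finite Fisher information. A *regular kernel* is a single admissible $p$, used in every coordinate, with $p'<0$ on $(0,\infty)$.

Every kernel allowed by Jang et al. is admissible. Their listed examples are regular at every scale.

**Assumption 4.2 (Objectives).** Fix $\delta\in(0,1/10]$. A *profile* is a 1-Lipschitz function $\phi:[-1,1]\to\mathbb R$ with a unique maximizer $x^*$, such that $\phi(x)\le\phi(x^*)-\gamma$ whenever $|x-x^*|>\delta$. The class $\mathcal F_\gamma$ consists of all sums of profiles $f(x)=\sum_i\phi_i(x_i)$.

Unless stated otherwise, the constants $c,C>0$ and the meaning of "small $\gamma$" depend only on $p$ and $\delta$.

### 4.1. Persistence of Traps

Call coordinate $i$ *$\rho$-blocked at $\mu$* if every monotone weight satisfies
$$\mathbb E[w(F)S_i]\le\sqrt{\rho\,\pi(\mu)}\;\|w(F)S_i\|_{L^2}.\tag{2}$$
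A positive derivative then needs at least $1/\rho-1$ expected evaluations before it exceeds the standard error of its sample mean. Blocking also constrains entire trajectories.

**Lemma 4.3.** Let $0\le a<a+\ell\le1$. Suppose coordinate $i$ is $\rho$-blocked at every $\mu\in\mathcal S$ with $\mu_i\in[a,a+\ell]$. A monotone score method started with $\mu_i\le a$ reaches $\mu_i\ge a+\ell$ with probability at most
$$v/\ell^2+2\sqrt{\rho Nv}/\ell .$$

**Theorem 4.4.** Let $p$ be regular and let $f\in\mathcal F_\gamma$, normalized so that each profile has minimum zero. Put $\bar\phi_i(t)=\int_{-1}^1\phi_i(x)p(x-t)\,dx$. If
$$\mu\in\mathcal S,\qquad \mu_i\ge0,\qquad \bar\phi_i'(\mu_i)\le-\beta<0,$$
then coordinate $i$ is $Ce^{-cd}$-blocked at $\mu$. Here $c,C$ depend only on $p,\gamma,\beta$.

Appendices A.2 and A.3 give the proofs. Thus any subinterval of $[0,1]$ on which plain smoothing points left takes exponentially many evaluations to cross with small steps. This holds whatever the transform, and however tall the peak behind it. The condition $\mu_i\ge0$ appears because truncation to $\mathcal S$ itself pulls toward the center. The mirror statement holds for $\mu_i\le0$.

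### 4.2. Evaluation Complexity with a Fixed Kernel

Put $L_\gamma=\gamma^{-1}\log(1/\gamma)$.

**Theorem 4.5.** For every regular kernel there is $v_0>0$ such that the following hold for small $\gamma$, all $d\ge3$, and $0<v\le v_0$.

1. On objective (1), any monotone score method that starts at $0$, has noise budget $v$, and enters $\mathrm{cube}(x^*;3\delta)$ with probability at least $1/2$ satisfies
$$N\ge(cL_\gamma)^{d-2}/v .$$
2. On every $f\in\mathcal F_\gamma$ and from every start in $\mathcal S$, the exponential transform with $\theta=2L_\gamma$, batch size one and a suitable constant step enters that cube almost surely. Up to that time it has noise budget $v$, and
$$N\le(CL_\gamma)^d/v .$$

Appendix A.4 gives the proof. It also establishes part 1 without projection, provided all samples are counted.

Replacing the exponential transform, adding a baseline, or adapting both during the run therefore changes the base by at most a constant factor. By comparison, the best point of a grid with spacing at most $\gamma$ lies in $\mathrm{cube}(x^*;\delta)$ and costs at most $(2/\gamma+2)^d$ evaluations. For small $\gamma$ and large $d$, grid search is exponentially faster than every method in part 1.

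### 4.3. Variance with Arbitrary Kernels

The constants above depend on the kernel. This leaves open choices such as a Cauchy kernel of scale $1/d$, which makes large moves in only a few coordinates at a time. The next bound is uniform over all such choices.

**Theorem 4.6.** There is an absolute constant $C$ with the following property. For $\gamma\le\gamma_0(\delta)$ there are twelve profiles, all with maximizers in $[0.4,0.6]$. For every $d\ge2$ and all admissible $p_1,\dots,p_d$, the $\phi_i$ can be chosen among them so that, at $\mu=0$, every monotone weight satisfies
$$\sum_i\mathbb E[w(F)S_i]\le\sqrt{\rho\,\pi(0)}\sum_i\|w(F)S_i\|_{L^2},
\qquad \rho=\big(C\gamma\log^2(1/\gamma)\big)^{d-1}.$$

**Corollary 4.7.** If a surrogate of this objective localizes at radius $3\delta$, then for every baseline $b$,
$$\frac{\mathbb E\|(g(F)-b)S\|^2}{\|\nabla G(0)\|^2}\ge\frac1{d\rho\,\pi(0)}\ge\frac1{d\rho}.$$

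Appendix A.5 proves both statements. The last expression is $\gamma^{-(1-o(1))d}$ as $\gamma\to0$ and $d\to\infty$, and Gaussian smoothing with the exponential transform attains this exponent.

The corollary also locates the cost hidden in a stationarity rate. If $Q$ bounds the single-sample second moment, then $\|\nabla G(0)\|^2\le d\rho Q$. The criterion $\|\nabla G\|^2\le\varepsilon$ therefore accepts a point far from $x^*$ unless $\varepsilon/Q$ is exponentially small.

### 4.4. Complexity without Monotonicity

Put $m_\gamma=\gamma^{-1/2}\log(1/\gamma)$. Constants $C_\gamma$ may also depend on $\gamma$.

**Theorem 4.8.** Let $p$ be regular, with $s=-p'/p$ strictly increasing on $[-1,1]$, as for the Gaussian and logistic kernels. Let $\gamma$ be small and $\mu=0$.

1. There are score estimates with polynomial weights, using $C_\gamma d^{Cm_\gamma}$ evaluations, from which a point of $\mathrm{cube}(x^*;3\delta)$ can be recovered with probability at least $0.9$ for every $f\in\mathcal F_\gamma$.
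2. Some $f\in\mathcal F_\gamma$ with all $x_i^*\ge1/2$ satisfies, for every bounded measurable $w$ and every $i$,
$$|\mathbb E[w(F)S_i]|^2\le C_\gamma d^{-cm_\gamma}\,\pi(0)\,\|w(F)S_i\|_{L^2}^2 .$$

Appendix A.6 gives the proof. Part 1 shows that the samples and their scores carry enough information at polynomial cost, so monotone weighting causes the exponential bound. Part 2 shows that, with a sufficiently smaller exponent, every transformed gradient lies below its standard error.

## 5. Conclusion

General kernels, monotone transforms and baselines do not improve the leading worst-case exponent of the trade-off between localization and variance. With a fixed kernel and small steps, they do not even match grid search on separable objectives.

The trajectory bounds assume a fixed kernel and a small noise budget. They do not cover scale schedules, steps normalized by the gradient norm, or steps so large that their noise acts as annealing. Theorem 4.6 applies to every admissible kernel and scale, but it bounds the gradient signal at one point rather than the length of every trajectory.

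## Impact Statement

This work is theoretical. It describes the limits of a family of optimization methods and uses no data or experiments.

## A. Proofs

For a scalar random variable, $\|\cdot\|$ denotes the $L^2$ norm.

### A.1. Auxiliary Lemmas

The first lemma says that if all typical thresholds point backward, then every monotone weight has a small forward signal.

**Lemma A.1.** Let $S\in L^2$ be centered, and let $Y$ take values in $[y_-,y_+]\cup\{-\infty\}$. Let $U$ be bounded, independent of $(Y,S)$, with density $k$. Put $D(y)=\mathbb E[S;Y>y]$. Suppose that $D(y)\le0$ for $y<y_-$, and that
$$\mathbb E[S;Y+U>\tau]=\int D(y)k(\tau-y)\,dy\le0\tag{3}$$
for every $\tau$ in a closed interval $T$. Let $A=\{U+[y_-,y_+]\not\subset T\}$. Then every monotone weight satisfies
$$\mathbb E[w(Y+U)S]\le2\sqrt{\mathbb P(A)}\,\|w(Y+U)S\|.$$

*Proof.* If $\mathbb P(A)>1/2$, use Cauchy–Schwarz. Otherwise, by boundedness, we may take $T=[\tau_-,\tau_+]$ compact.

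Define $\tilde w(t)=w(\Pi_Tt)$ for finite $t$, and $\tilde w(-\infty)=w(-\infty)$. Outside a countable set of finite arguments, $\tilde w$ is a constant plus a nonnegative mixture of $\mathbf 1\{t>-\infty\}$ and the functions $\mathbf 1\{t>\tau\}$, $\tau\in T$. Since $U$ has a density, the hypotheses give $\mathbb E[\tilde wS]\le0$. Here and below, weights are evaluated at $Y+U$.

Let $\kappa$ be the distance from $0$ to $[w(\tau_-),w(\tau_+)]$, and put $S'=S\mathbf 1\{Y>-\infty\}$. On $A^c\cap\{Y>-\infty\}$ we have $|w|\ge\kappa$. Independence therefore gives $\kappa\|S'\|\le\sqrt2\|wS\|$.

The difference $w-\tilde w$ vanishes off $A\cap\{Y>-\infty\}$. On that event, its absolute value is the distance from $w$ to $[w(\tau_-),w(\tau_+)]$, which is at most $|w|+\kappa$. Hence
$$\mathbb E[wS]\le\sqrt{\mathbb P(A)}\,\|wS\|+\kappa\,\mathbb P(A)\|S'\|\le2\sqrt{\mathbb P(A)}\,\|wS\|.\qquad\square$$

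We apply this lemma after revealing information independent of $(Y,S)$, with $T$ depending on that information. By Cauchy–Schwarz, the conclusion then holds with the overall probability of $A$. Where the hypotheses are unavailable, we take $A$ to be the whole conditional space.

**Lemma A.2.** Let $\theta>0$.

(a) If $W$ is a sum of $n\ge1$ independent variables, uniform on intervals $[0,\ell_j]$, then its density satisfies $k_W(r')\le e^{\theta(r'-r)}k_W(r)$ for $r'\ge r\ge n/\theta$.

(b) Let $X$ be uniform on an interval of length $\ell$. Let $\phi$ have $J$ linear pieces, all with slope at least $\sigma_0$ in absolute value. Given the piece containing $X$, we have $\phi(X)=c_0-W$, with $c_0$ constant and $W$ uniform on an interval starting at zero. Moreover, $\mathbb Ee^{-\theta W}\le J/(\ell\theta\sigma_0)$.

*Proof.* For (a), write $k_W(r)=r^{n-1}\int\prod_jk_j(ru_j)\,du$, integrating over the unit simplex. The integrand is nonincreasing in $r$, and $(r'/r)^{n-1}\le e^{n(r'-r)/r}$. For (b), each piece contributes at most $\ell^{-1}\int_0^\infty e^{-\theta\sigma_0x}dx$. $\square$

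**Conditioning on the domain.** Let $p$ be regular, $\mu\in\mathcal S$ and $\mu_i\ge0$. We use $S=S_i$, $Y=\phi_i(X_i)$ and $U=\sum_{j\ne i}\phi_j(X_j)$, with $Y=-\infty$ when $|X_i|>1$. Below the range of $\phi_i$,
$$D(y)=p(1+\mu_i)-p(1-\mu_i)\le0 .$$

Let $E$ be the event that $|X_j|\le1$ for all $j\ne i$. Off $E$, the weight is constant and contributes nothing to $\mathbb E[w(F)S_i]$. Applying Lemma A.1 conditionally on $E$ therefore gives
$$\mathbb E[w(F)S_i]\le2\sqrt{\mathbb P(A\cap E)}\,\|w(F)S_i\|.\tag{4}$$
Since $\mathbb P(E)\le\pi(\mu)/(2p(2))$, coordinate $i$ is then $C\,\mathbb P(A\mid E)$-blocked.

Given $E$, the other coordinates are independent, with unimodal densities $q_j$ on $[-1,1]$ satisfying
$$p(2)\le q_j\le p(0)/(2p(2)).$$

### A.2. Proof of Lemma 4.3

Stop the method when it first reaches $\mu_i\ge a+\ell$. Let $V(x)=(x-a)_+^2$. Projection onto $[-1,1]$ does not increase $V$, and
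$$V(x+\Delta)\le V(x)+2(x-a)_+\Delta+\Delta^2 .$$
Before stopping, $(\mu_{t,i}-a)_+$ is at most $\ell$ and vanishes outside the blocked region. Within that region, condition on the other samples, apply (2), and use Jensen's inequality. With $\mathbb E_t$ denoting expectation given the past,
$$\mathbb E_t[w_{t,k}S_i^{(t,k)}]\le\Big(\rho\,\pi(\mu_t)\,\mathbb E_t(w_{t,k}S_i^{(t,k)})^2\Big)^{1/2}.$$

Since $\mathbb E\sum_tB_t\pi(\mu_t)\le N$, Cauchy–Schwarz bounds the expected sum of the right sides by $\sqrt{\rho Nv}$. Thus $\mathbb EV\le2\ell\sqrt{\rho Nv}+v$ at every finite horizon. Crossing forces $V\ge\ell^2$. Apply Markov's inequality and let the horizon grow. $\square$

### A.3. Proof of Theorem 4.4

Condition on $E$. The range of each $\phi_j$ contains $[0,\gamma]$ and lies in $[0,2]$. A 1-Lipschitz map does not increase Lebesgue measure, so the law of $\phi_j(X_j)$ dominates $p(2)$ times Lebesgue measure on $[0,\gamma]$. It is therefore a mixture that selects the uniform law on $[0,\gamma]$ with probability $p(2)\gamma$.

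Reveal which $j\ne i$ select this component, and reveal the values of the rest. Up to a known shift, which we absorb into $w$, the variable $U$ is a sum of $n$ independent uniforms on $[-\gamma/2,\gamma/2]$. Here $n\sim\mathrm{Bin}(d-1,p(2)\gamma)$. For $n\ge1$, the density $k$ is even, log-concave and at most $1/\gamma$.

Choose $\epsilon>0$ with $2\|S_i\|(e^{2\epsilon}-1)\le\beta$, and let $u_0\ge0$ maximize $k(u)e^{\epsilon u}$. Concavity and symmetry show that $\log k$ is $\epsilon$-Lipschitz on $[-u_0,u_0]$. Also $k(u)\le\gamma^{-1}e^{-\epsilon(u-u_0)}$ for $u\ge u_0$. Hence
$$\Big(\frac{\sinh(\epsilon\gamma/4)}{\epsilon\gamma/4}\Big)^n=\mathbb Ee^{\epsilon U/2}\le e^{\epsilon u_0/2}\Big(1+\frac2{\epsilon\gamma}\Big),$$
so $u_0\ge cn-C$.

We have $|D|\le\|S_i\|$ and $\int_0^2D=\bar\phi_i'(\mu_i)\le-\beta$, while $D\le0$ outside $[0,2]$. For $\tau\in T=[2-u_0,u_0]$, it follows that
$$\int D(y)k(\tau-y)\,dy\le k(\tau)\big(-\beta+2\|S_i\|(e^{2\epsilon}-1)\big)\le0 .$$
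This is (3), with $A\subset\{|U|>u_0-2\}$. Hoeffding's inequality bounds the conditional probability of $A$ by $Ce^{-cn}$, where a larger $C$ covers small $n$. Averaging over $n$ gives $\mathbb P(A\mid E)\le Ce^{-cd}$, and (4) finishes the proof. $\square$

### A.4. Proof of Theorem 4.5

**Lower bound.** For $\gamma\le\delta$, objective (1) belongs to $\mathcal F_\gamma$. Take $i=1$.

For $y\in[-1/4,0)$, the set $\{\phi>y\}$ consists of two intervals. One has center $-1/2$ and radius $1/4+|y|$. The other has center $1/2$ and radius $\gamma+|y|$. At $\mu_1=0$, symmetry gives
$$D(y)\le-\int_{1/2+\gamma+|y|}^{3/4+|y|}|p'|\le-\tfrac18\min_{[1/2,1]}|p'|=:-2\beta .$$
The quantity $D(y)$ is a signed sum of four values of $p$, so it is Lipschitz in $\mu_1$, uniformly in $y$ and $\gamma$. Hence there is $a\in(0,1/10]$, depending only on $p$, such that for $\mu_1\in[0,a]$,
$$D\le-\beta\ \text{ on }[-\tfrac14,0),\qquad D\le C\gamma\ \text{ on }[0,\gamma],\qquad D\le0\ \text{ elsewhere}.\tag{5}$$

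Condition on $E$. The identity $q_j=\int_0^{\max q_j}\mathbf 1\{q_j>t\}\,dt$ represents $X_j$ as uniform on a random interval of length $\ell_j$, with $\mathbb E[1/\ell_j]=\max q_j$. Reveal these intervals and the signs of the $X_j$, for $j\ge2$. Then $U=c_0-W$, with $W$ as in Lemma A.2(a). By Lemma A.2(b),
$$\mathbb E[e^{-\theta W}\mid E]\le\prod_{j\ge2}\frac{2\max q_j}{\theta}.$$

Set $\theta=L_\gamma/2$, so that $e^{\theta\gamma}=\gamma^{-1/2}$. Let $T=(-\infty,c_0-\gamma-d/\theta]$. For $\tau\in T$ and $y\in[0,\gamma]$, Lemma A.2(a) gives
$$k(\tau-y)\le\gamma^{-1/2}k(\tau-y+\gamma).$$
Together with (5), this yields, for small $\gamma$,
$$\int D(y)k(\tau-y)\,dy\le(C\sqrt\gamma-\beta)\int_{-\gamma}^0k(\tau-y)\,dy\le0 .$$

The exceptional event is $A=\{W<2\gamma+d/\theta\}$. Markov's inequality gives
$$\mathbb P(A\mid E)\le\frac{e^d}{\gamma}\prod_{j\ge2}\frac{2\max q_j}\theta\le(C/L_\gamma)^{d-2}.\tag{6}$$
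Thus coordinate 1 is $\rho$-blocked whenever $\mu_1\in[0,a]$, with $\rho=(C/L_\gamma)^{d-2}$. Entering the cube requires $\mu_1\ge1/5>a$. With $v_0=a^2/4$, Lemma 4.3 gives $N\ge a^2/(64\rho v)$.

Without projection, we still have $\mathbb P(|X_j|\le1)\max q_j\le p(0)$ for every $\mu_j\in\mathbb R$. The first inequality in (6) then gives $\mathbb P(A\cap E)\le(C/L_\gamma)^{d-2}$. By (4), the proof of Lemma 4.3 applies with $\pi$ replaced by $1$ and $N$ counting all samples.

**Upper bound.** Let $\theta=2L_\gamma$ and $g(y)=e^{\theta(y-f(x^*))}$, and use the weight $\eta g$. The surrogate is a product of $d$ factors. Integrating over an interval of length $1/\theta$ next to $x_i^*$ shows that each factor is at least $p(2)/(e\theta)$. Hence $G\ge(CL_\gamma)^{-d}$ on $\mathcal S$.

The ratio $\partial_iG/G$ is the mean of $S_i$ under the law tilted by $g(F)$. Under that law,
$$\mathbb P(|X_i-x_i^*|>\delta)\le e\theta\gamma^2/p(2),$$
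which tends to zero with $\gamma$. The score $-p'/p$ is bounded on $[-2,2]$ and bounded below by a positive constant on $[\delta,2]$. For small $\gamma$, it follows that
$$\mathrm{sign}(x_i^*-\mu_i)\,\partial_iG\ge cG\ \text{ if }|x_i^*-\mu_i|\ge2\delta,
\qquad \mathbb E[g(F)^2S_i^2]\le CG .\tag{7}$$

Let $V(\mu)=\sum_i(|\mu_i-x_i^*|-2\delta)_+^2\le4d$. Projection does not increase $V$. Outside $\mathrm{cube}(x^*;3\delta)$, (7) bounds its expected increment by
$$(-2c\delta\eta+Cd\eta^2)G\le-c\delta\eta G,$$
provided $\eta\le c\delta/(Cd)$. Summing until the cube is entered gives $\mathbb E\sum_tG(\mu_t)\le4d/(c\delta\eta)$.

By (7), the noise budget is at most $C'd\eta$. Take $\eta=v/(C''d)$ with $C''$ large. The lower bound on $G$ then bounds the expected number of steps by $Cd^2(CL_\gamma)^d/v$. Absorb $Cd^2$ into the base. $\square$

### A.5. Proofs of Theorem 4.6 and Corollary 4.7

**The profiles.** Put $\alpha=1/\log(1/\gamma)$, $h=\gamma/\alpha$ and $r_0=\alpha/2$. Divide $[\frac12-36h,\frac12+36h]$ into twelve slots of length $6h$. For a slot $J$ with center $x^*$, define
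$$\phi(r)=\gamma-\alpha|r-x^*|,\qquad \phi(-r)=-\tfrac{\alpha}{36}\big|r-\tfrac12\big|\qquad(r_0\le r\le1),$$
and interpolate linearly on $[-r_0,r_0]$.

As $\gamma\to0$, the middle slope tends to $-\frac12+\frac1{72}$. Take $\gamma$ small enough that this slope lies in $[-1,-1/3]$, the slots lie in $[0.4,0.6]$, $h\le\delta$ and $\alpha\le1/6$. Then $\phi$ is a profile with five linear pieces. Every slope is at most $\alpha$ and has absolute value at least $\alpha/36$.

For $r\in[r_0,1]$,
$$\phi(-r)\ge-\gamma\ \text{ on every slot},\qquad \phi(r)\le\min\{-2\gamma,\phi(-r)\}\ \text{ off }J.\tag{8}$$
Indeed, off $J$ we have $u=|r-x^*|\ge3h$, so $\alpha u\ge3\gamma$. Also $\phi(r)=\gamma-\alpha u$ and $\phi(-r)\ge-\gamma-\alpha u/36$.

**Decomposing the kernels.** At $\mu=0$, symmetry gives $\mathbb E[S_i;X\notin\mathcal S]=0$. It therefore suffices to prove the theorem conditionally on $X\in\mathcal S$, without the factor $\pi(0)$. Under this law, $F$ has a density. By bounded convergence we may assume that $w$ is smooth.

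Let $q_i$ be the conditional density of $X_i$, and put $\lambda_i(dr)=|q_i'(r)|\,dr$ on $(0,1)$. Choose $\phi_i$ using a slot $J_i$ of least $\lambda_i$-mass.

We can represent $X_i$ as uniform on $[-R_i,R_i]$, where $R_i$ has law $2r\lambda_i(dr)$ on $(0,1)$ and an atom of mass $2q_i(1)$ at $1$. With $U_i=\sum_{j\ne i}\phi_j(X_j)$,
$$\mathbb E[w(F)S_i]=\mathbb E\Delta_i,\qquad
\Delta_i=\mathbf 1\{R_i<1\}\frac{w(U_i+\phi_i(R_i))-w(U_i+\phi_i(-R_i))}{2R_i}.$$
Call coordinate $i$ *narrow* if $R_i\le r_0$, and *wide* otherwise. Narrow coordinates have $\Delta_i\le0$.

**Many narrow coordinates.** Given all the radii,
$$\sum_i\mathbb E[\Delta_i\mid R]=\mathbb E\Big[w'(F)\sum_{i:R_i<1}\phi_i'(X_i)\,\Big|\,R\Big].$$
Each narrow coordinate contributes at most $-1/3$ to the inner sum, and each wide one at most $\alpha$. The expression is therefore nonpositive when at least $3\alpha d$ coordinates are narrow.

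Let $E_i$ be the event that fewer than $3\alpha d$ coordinates other than $i$ are narrow. Put $S_i'=S_i\mathbf 1\{|X_i|>r_0\}$, which is centered. We have shown that
$$\sum_i\mathbb E[w(F)S_i]\le\sum_i\mathbb E[\Delta_i;R_i>r_0,E_i]=\sum_i\mathbb E[w(F)S_i';E_i].\tag{9}$$

**Few narrow coordinates.** Fix $i$. For $j\ne i$, reveal the radii, the values of the narrow coordinates, and the linear pieces containing the wide ones. On $E_i$, more than $d-1-3\alpha d\ge0$ of these coordinates are wide. Thus $U_i=c_0-W$, with $W$ as in Lemma A.2(a).

Let $\tau\le c_0-(d+2)\gamma$, and let $\psi(y)$ be the conditional probability that $y+U_i>\tau$. Lemma A.2(a) with $\theta=1/\gamma$ gives
$$\psi(\gamma)-\psi(-\gamma)\le(e+e^2)\big(\psi(-\gamma)-\psi(-2\gamma)\big).$$
The other eleven slots have total mass at least $11\lambda_i(J_i)$, and $e+e^2<11$. By (8), the conditional threshold derivative satisfies
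$$\begin{aligned}
\mathbb E[S_i';F>\tau]&=\int_{r_0}^1\big(\psi(\phi_i(r))-\psi(\phi_i(-r))\big)\lambda_i(dr)\\
&\le\lambda_i(J_i)\Big(\psi(\gamma)-\psi(-\gamma)-11\big(\psi(-\gamma)-\psi(-2\gamma)\big)\Big)\le0 .
\end{aligned}$$
Lemma A.1 therefore applies to $S_i'$ with $A=\{W<(d+3)\gamma\}$.

Given the radii, Lemma A.2(b) shows that each wide coordinate contributes a factor of at most $\omega=180\gamma/\alpha^2$ to $\mathbb Ee^{-W/\gamma}$. For small $\gamma$ we have $\gamma\le\omega\le1$, so $\omega^{-3\alpha d}\le e^{3d}$. Hence
$$\mathbb P(A\cap E_i)\le e^{d+3}\omega^{d-1-3\alpha d}\le e^{4d+3}\omega^{d-1}.$$
The $i$th term on the right of (9) is at most $2\sqrt{\mathbb P(A\cap E_i)}\,\|w(F)S_i\|$. This proves the theorem.

**The corollary.** Since $x_i^*\ge0.4>3\delta$, localization gives $\partial_iG(0)>0$ for all $i$. Thus $\|\nabla G(0)\|\le\sum_i\partial_iG(0)$. Apply the theorem with $w=g-b$, followed by Cauchy–Schwarz.

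For attainment, (7) shows that the exponential transform localizes at radius $2\delta$. Outside that cube, its ratio of second moment to squared gradient is at most $Cd/G\le(CL_\gamma)^d$. $\square$

### A.6. Proof of Theorem 4.8

As in A.5, condition on $X\in\mathcal S$. Let $q$ be the common coordinate density, and let $T_k$ denote the Chebyshev polynomial of degree $k$.

**Part 1.** For a profile $\phi$, let $a_j(\phi)$ be the Taylor coefficients at zero of
$$M_\phi(z)=\frac{\mathbb E[s(X_1)e^{z\phi(X_1)}]}{\mathbb Ee^{z\phi(X_1)}}.$$
From $m+1$ independent samples with values $F_0,\dots,F_m$, define polynomial weights $w_j$ by
$$\sum_{r=0}^m\prod_{l=1}^r\big(1-e^{z(F_l-F_0)}\big)=\sum_{j\ge0}w_jz^j .$$
Given $F_0$, the mean of the left side is a geometric sum, equal to $e^{zF_0}/\mathbb Ee^{zF}+O(z^{m+1})$. Separability then gives $\mathbb E[w_jS_i^{(0)}]=a_j(\phi_i)$ for $j\le m$.

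Since $|F_l-F_0|\le2d$, Cauchy's estimate on $|z|=1/(6d)$ gives $|w_j|\le2(6d)^j$. By Chebyshev's inequality and a union bound, $C_{m,\epsilon}d^{2m+1}$ repetitions estimate all these coefficients within $\epsilon$, with probability at least $0.9$. For each $i$, output the maximizer of any profile whose coefficients are within $\epsilon$ of the estimates.

It remains to show that two profiles $\phi,\tilde\phi$ with coefficients within $2\epsilon$ have maximizers within $3\delta$. Normalize both maxima to zero, which does not change the coefficients. For independent $X,\tilde X\sim q$, put
$$V=\phi(X)+\tilde\phi(\tilde X)\in[-4,0],\qquad \Delta=s(X)-s(\tilde X).$$
The identity $\mathbb E[\Delta e^{zV}]=(M_\phi(z)-M_{\tilde\phi}(z))\,\mathbb Ee^{zV}$ implies $|\mathbb E[\Delta P(V)]|\le C_P\epsilon$ for every polynomial $P$ of degree at most $m$.

Suppose $x^*-\tilde x^*>3\delta$. On $\{V>-\gamma\}$ we have $X-\tilde X\ge\delta$, and hence $\Delta\ge c$. Also $\mathbb P(V\ge-\gamma/2)\ge c\gamma^2$. Take
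$$P(y)=T_k\Big(\frac{2y+4+\gamma}{4-\gamma}\Big)^2 .$$
This polynomial is nonnegative, at most $1$ on $[-4,-\gamma]$, and at least $e^{k\sqrt\gamma}/4$ on $[-\gamma/2,0]$. Therefore
$$\mathbb E[\Delta P(V)]\ge c\gamma^2e^{k\sqrt\gamma}-2s(1)\ge1$$
for some $k\le Cm_\gamma$. Choosing $m=2k$ and $\epsilon<1/C_P$ gives a contradiction.

**Part 2.** Let $\bar\lambda=\max_{[1/2,3/4]}|q'|$. The map $\xi(x)=\bar\lambda^{-1}\int_{1/2}^x|q'|$ sends $[1/2,3/4]$ onto an interval $[0,4H]$. It is 1-Lipschitz and has a Lipschitz inverse.

Put $m=\lfloor\frac14\sqrt H\,m_\gamma\rfloor$. Let $y_1,\dots,y_m$ be the extremal points of $T_{m-1}$, rescaled to $[-H,0]$. Let $L_1,\dots,L_m$ be their Lagrange polynomials, and put $b_k=2\int_0^\gamma L_k$. For $y>0$ the signs of $L_k(y)$ alternate, so $\sum_k|L_k(y)|=T_{m-1}(1+2y/H)$. Thus
$$\sum_kb_k=2\gamma,\qquad\sum_k|b_k|\le2\gamma e^{2m\sqrt{\gamma/H}}\le2\sqrt\gamma .$$

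Let $u_+$ rise with slope $1$ from $-H$ to $\gamma$ and return with slope $-1$. Let $u_-$ do the same with top $0$. At each level $y_k$, insert a plateau of length $|b_k|$, in $u_-$ if $b_k>0$ and in $u_+$ otherwise. The two functions now have domains of equal length, at most $4H$ for small $\gamma$. Extend both by $-H$ to $[0,4H]$.

Set $\phi(\pm x)=u_\pm(\xi(x))$ for $x\in[1/2,3/4]$, and $\phi=-H$ elsewhere. The set $\{\phi>0\}$ is an interval of length $O(\gamma)$, so $\phi$ is a profile. Use it in every coordinate. For any function $\psi\in C^m$,
$$\mathbb E[\psi(\phi(X_i))S_i]=\bar\lambda\Big(2\int_0^\gamma\psi-\sum_kb_k\psi(y_k)\Big).$$
This vanishes on polynomials of degree below $m$. Taylor's formula therefore gives
$$|\mathbb E[\psi(\phi(X_i))S_i]|\le C_\gamma\int_{-H}^\gamma|\psi^{(m)}| .\tag{10}$$
The sloped part of $u_+$ also gives $\mathbb E[|S_i|;\phi(X_i)\in dy]\ge\bar\lambda\,dy$ on $[-H,\gamma]$.

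As in A.3, each $\phi(X_j)$ has a mixture component of fixed positive probability with a smooth density $\chi$ of finite Fisher information $I_\chi$. Reveal the component labels for $j\ne i$ and all values not drawn from $\chi$. Let $U_1,\dots,U_n$ be the remaining summands of $U$, and put $\psi(y)=\mathbb E\,w(y+U)$ conditionally.

If $n\ge m$, differentiating the densities of $m$ distinct summands gives
$$\psi^{(m)}(y)=\mathbb E[w(y+U)\,\Xi],\qquad 
\Xi=\binom nm^{-1}\sum_{|J|=m}\prod_{j\in J}\Big(-\frac{\chi'}{\chi}(U_j)\Big).$$
The products are orthogonal, so $\mathbb E\Xi^2=I_\chi^m/\binom nm$. By (10) and the bound following it, conditionally,
$$|\mathbb E[w(F)S_i]|\le C_\gamma\,\mathbb E|w(F)S_i\Xi|\le C_\gamma(1+n)^{-m/2}\|w(F)S_i\|.$$
The outer inequality also holds for $n<m$, by Cauchy–Schwarz and a larger constant.

Finally, $n$ is binomial with $d-1$ trials and fixed positive success probability, so $\mathbb E(1+n)^{-m}\le C_\gamma d^{-m}$. Averaging with Cauchy–Schwarz proves the claim. $\square$
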